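\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Rect}{\textsc{-RectLossyVVFCompression}}
\newcommand{\size}{\mathsf{size}}

\title{Box Compression of Voxelized Vector Fields is APX-Hard:\\ A Direct Reduction from Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voxelized vector field places a vector of $\mathbb{R}^D$ at each point of a $k$-dimensional grid. It can be compressed by covering the grid with boxes and storing, for each box, one number that approximates the energy of all its vectors. Zhang named the problem of finding the shortest such description $(k,D)$\Rect. In that formulation boxes may overlap, and all boxes are charged the same number of bits.

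We give a short proof of Zhang's theorem that this problem is NP-Hard for $k\geq2$, $D\geq1$ and APX-Hard for $k,D\geq2$. From a graph of maximum degree at most three, with $m$ edges and vertex cover number $\tau$, we write down a matrix whose optimal cover has exactly $5m+\tau$ boxes. Both hardness results follow for all $k\geq 2$ and $D\geq 1$, even with the energy function fixed to $f(x)=x_1$ and the error bound fixed to $1/4$. The only outside result used is the hardness of vertex cover on such graphs.
\end{abstract}

\section{Introduction}
Shannon's rate-distortion theory~\cite{Sha59} asks how few bits describe data up to a permitted error. Zhang~\cite{Zha25} studies a version of this question in which the data lie on a grid, the error is bounded at every grid point, and the description is a list of boxes. The main theorem of that paper is that the shortest description is hard to compute and hard to approximate.

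A reduction to this problem faces two obstacles. The compressor chooses its own boxes, so unwanted boxes must be excluded by the data alone. It must also cover the whole grid, so the space between gadgets must be paid for. We handle both with a modified incidence matrix of a graph. In this matrix only row and column segments can serve as boxes, and the column segments that every cover needs already suffice to fill the space between gadgets.

We first recall the problem from \cite[Section 1]{Zha25}.

\subsection{Voxelized Vector Field Data}
\begin{definition}
A \textbf{$(k,D)$-dimensional voxelized vector field} $X$ assigns pairwise distinct vectors $X_i\in\mathbb{Q}^D$ to the $n$ points, or \textbf{voxels}, of a grid $[n_1]\times\cdots\times[n_k]$.
\end{definition}
In \cite{Zha25} the vectors are samples of an arbitrary injective map $\mathbb{R}^k\to\mathbb{R}^D$. This is the same condition, since the two spaces have equal cardinality and any finite injective assignment therefore extends to such a map. Given a piecewise polynomial $f:\mathbb{R}^D\to\mathbb{R}$, the number $f(X_i)$ is the \textbf{energy} at voxel $i$.

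\subsection{Preliminaries}\label{sec:prelim}
\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\size(\cdot)$ for length in bits, with $\size(n)=\Theta(\log n)$. A \textbf{box} is a product of nonempty integer intervals inside the grid. Segments and single voxels are boxes. A box in a two-dimensional grid is a \textbf{rectangle}.

\textbf{Reductions:} A \textbf{PTAS reduction} consists of a polynomial time map on instances, a polynomial time map taking solutions back, and a function $\alpha:\mathbb{R}_{>0}\to\mathbb{R}_{>0}$. A solution within a factor $1+\alpha(\delta)$ of optimal must be taken back to a solution within a factor $1+\delta$ of optimal. Such reductions transfer APX-Hardness.

\textbf{Vertex Cover:} A vertex cover of a graph is a set of vertices meeting every edge. Its minimum size is denoted by $\tau$. Let $3$\textsc{VC} be the problem of finding a minimum vertex cover in a graph of maximum degree at most three. Its decision version is NP-Complete~\cite{GJS76} and its optimization version is APX-Complete~\cite{AK00}. Graphs without edges are trivial, and we exclude them.

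\subsection{Compression as a Box Covering Problem}
\begin{definition}
A \textbf{codeword} $\mathcal{C}$ for $(X,f,\varepsilon)$ consists of a collection $\mathcal{S}$ of possibly overlapping boxes covering the grid, a rational \textbf{summary} $\hat f(R)$ for each $R\in\mathcal{S}$, and a header $(\varepsilon^*,\varepsilon,f)$, where
\begin{equation}\label{eq:error}
|f(X_i)-\hat f(R)|\leq\varepsilon^*<\varepsilon\qquad\text{for all }R\in\mathcal{S},\ i\in R.
\end{equation}
\end{definition}
Each box is stored as a record of fixed width $b$, holding two corners and a summary. With $h$ bits for the header, the length of a codeword is
\begin{equation}\label{eq:size}
\size(\mathcal{C})=b\,|\mathcal{S}|+h.
\end{equation}
This is the objective of \cite[Section 1.4]{Zha25}, where $b=10r+4\,\size(n)+2\nu$ and $h=5r+\size(\varepsilon^*)+\size(\varepsilon)+\size(f)$. Here $r$ is the constant length of a delimiter, and $\nu$ is the width of a stored value, which is read off from the instance. Thus $b$ is fixed by the instance and tends to infinity with $n$, while $h$ depends only on the header.

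\begin{tcolorbox}
\begin{problem}
$(k,D)$\Rect

\textbf{Input:} A $(k,D)$-dimensional voxelized vector field $X$, a piecewise polynomial $f$, and a rational $0<\varepsilon<1$.

\textbf{Output:} A codeword $\mathcal{C}$ with the largest compression ratio $\size(X)/\size(\mathcal{C})$.
\end{problem}
\end{tcolorbox}
Approximating the compression ratio within a given factor is the same as approximating the least value of $\size(\mathcal{C})$ within that factor. The \textbf{decision version} asks, for a given $K$, whether some codeword has $\size(\mathcal{C})\leq K$.

\section{Outline of Main Results}
Both theorems below hold even when the instances are restricted to $f(x)=x_1$ and $\varepsilon=1/4$.

\begin{theorem}\label{thm:np}
For all fixed $k\geq2$ and $D\geq1$, the decision version of $(k,D)$\Rect{} is NP-Hard.
\end{theorem}

\begin{theorem}\label{thm:apx}
For all fixed $k\geq2$ and $D\geq1$, $(k,D)$\Rect{} is APX-Hard. It remains so if the objective \eqref{eq:size} is replaced by the number of boxes. In particular, neither version has a PTAS unless $P=NP$.
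\end{theorem}

These contain the two hardness theorems of \cite{Zha25}, where APX-Hardness is stated for $k,D\geq2$. We do not revisit that paper's results on decidability and decompression. Both theorems come from one construction:
\[
\text{graph }G\ \xrightarrow{\ \text{Section \ref{sec:matrix}}\ }\ \text{integer matrix }A\ \xrightarrow{\ \text{perturb and rescale}\ }\ (X,f,\varepsilon).
\]
Section~\ref{sec:matrix} contains the entire combinatorial argument. Sections~\ref{sec:np} and~\ref{sec:apx} convert boxes into bits.

\textbf{Earlier Proofs:} Zhang derives NP-Hardness from rectilinear picture compression. The argument for APX-Hardness starts from the reductions of Chan and Grant~\cite{CG14}, which lead from $3$\textsc{VC} to a special set cover problem and then to covering points by given rectangles. It continues with an embedding into a grid, a sweep-line cover of the complement, and the construction of a piecewise energy function. We use none of these steps.

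A second route is implicit in the work of Cardinal, Dallant and Iacono~\cite[Section 4]{CDI21}. Their argument rules out, unless $P=NP$, a PTAS for covering both a rectilinear polygon and its complement by rectangles. After discretization, this is the problem of minimizing the number of boxes for a two-valued image. That route needs the hardness construction of Berman and DasGupta~\cite{BD97} for polygons with holes, a bound on the number of holes in that construction, and a bound on the cost of covering the complement. We avoid all three by using up to eleven values and letting one box contain unequal values.

\textbf{Origin of the Gadget:} The plan of one long rectangle per vertex and a two-way choice per edge is not new. Badanidiyuru, Kleinberg and Lee~\cite{BKL12} use it when the rectangles are part of the input. Cardinal, Dallant and Iacono~\cite[Theorem 9]{CDI21} use it to cover red points while avoiding blue ones, and remark that their strategy breaks down when both colors must be covered. Behind it lies Poljak's observation~\cite{Pol74} that subdividing an edge twice raises $\tau$ by one. Our contribution is the matrix that carries out this plan when the boxes are freely chosen and every cell must be covered.

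\begin{remark}
There is also a reason besides length to bypass the intermediate problem \textsc{VGridSpecialRect-3SC} of \cite{Zha25}. Section 5.4 of that paper describes its optimum as the rectangles with uncovered corners together with the sweep-line rectangles. This family is computable in polynomial time, and we do not see how to reconcile that with the APX-Hardness claimed for the same problem in Section 5.3 there. The proof below is independent of both claims.
\end{remark}

\section{Vertex Cover is Encoded by Flat Rectangles}\label{sec:matrix}
\begin{definition}
A rectangle in an integer matrix is \textbf{flat} if any two of its entries differ by at most $4$.
\end{definition}

\begin{tcolorbox}[colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries,title={Algorithm 1: The Matrix of a Graph}]
\textbf{Input:} A graph $G$ with $N$ vertices, $m$ edges and maximum degree at most three.

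\textbf{Output:} A matrix $A$ with $2N+1$ rows and $2m$ columns.
\begin{enumerate}
\item Color the vertices greedily with $1,2,3,4$ so that neighbors differ. Number the vertices $1,\dots,N$ in order of color, and let $c_w$ be the color of $w$. We write edges as $uv$ with $u<v$, so that $1\leq c_u<c_v\leq4$.
\item Make every odd column a \textbf{wall}, equal to $(-5,\,1,\,5,\,1,\,5,\,\dots,\,1,\,5)^{\mathsf T}$.
\item Give each edge $uv$ one of the even columns. This \textbf{edge column} is zero except for four entries:
\[
\begin{array}{c|cccc}
\text{row} & 1 & 2u & 2v & 2N+1\\ \hline
\text{entry} & 4 & c_u-4 & c_v & -4
\end{array}
\]
\end{enumerate}
\end{tcolorbox}

\begin{figure}[ht]
\[
\begin{array}{r|rrrrrr}
 & \text{wall} & 12 & \text{wall} & 13 & \text{wall} & 23\\ \hline
 & -5 & \mathbf{4} & -5 & \mathbf{4} & -5 & \mathbf{4}\\
\text{vertex }1 & 1 & \mathbf{-3} & 1 & \mathbf{-3} & 1 & 0\\
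 & 5 & 0 & 5 & 0 & 5 & 0\\
\text{vertex }2 & 1 & \mathbf{2} & 1 & 0 & 1 & \mathbf{-2}\\
 & 5 & 0 & 5 & 0 & 5 & 0\\
\text{vertex }3 & 1 & 0 & 1 & \mathbf{3} & 1 & \mathbf{3}\\
 & 5 & \mathbf{-4} & 5 & \mathbf{-4} & 5 & \mathbf{-4}
\end{array}
\]
\caption{The matrix of a triangle with colors $1,2,3$. It needs $5\cdot3+2=17$ flat rectangles.}
\end{figure}

\begin{observation}\label{obs:flat}
The matrix $A$ has the following properties.
\begin{enumerate}
\item[(a)] A flat rectangle that meets more than one column lies in a single even row.
\item[(b)] Every even row is flat.
\item[(c)] A segment of an edge column is flat if and only if it contains at most one nonzero entry.
\end{enumerate}
\end{observation}
\begin{proof}
(a) Neighboring entries of an odd row are $\{-5,4\}$, $\{5,0\}$ or $\{5,-4\}$. So the rectangle meets no odd row.

(b) The entries of row $2w$ belong to $\{c_w-4,\,0,\,1,\,c_w\}\subseteq[c_w-4,\,c_w]$.

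(c) Each nonzero entry is within $4$ of zero. Consecutive nonzero entries differ by $8-c_u$, $4+c_v-c_u$ and $4+c_v$, and each of these is at least $5$.
\end{proof}

\begin{lemma}\label{lem:cover}
The least number of flat rectangles covering $A$ is $5m+\tau$. Moreover, from any cover $\mathcal{S}$ of $A$ by flat rectangles one can compute in polynomial time a vertex cover $U$ with $5m+|U|\leq|\mathcal{S}|$.
\end{lemma}
\begin{proof}
\textbf{From a Vertex Cover to Rectangles:}

Let $U$ be a vertex cover. Take row $2w$ for each $w\in U$. Cover each wall by two flat segments, its first cell and the rest. In the column of $uv$, take the three segments with row ranges
\[
[1,\,2u-1],\qquad [2v+1,\,2N+1],\qquad
\begin{cases}
[2u+1,\,2v] & \text{if }u\in U,\\
[2u,\,2v-1] & \text{otherwise.}
\end{cases}
\]
They miss one cell of the column. It is in row $2u$ if $u\in U$, and otherwise it is in row $2v$ with $v\in U$. In both cases a chosen row covers it. The chosen rows and edge segments are flat by Observation~\ref{obs:flat}(b) and (c). We have used $5m+|U|$ rectangles.

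\textbf{From Rectangles to a Vertex Cover:}

Call a member of $\mathcal{S}$ \emph{vertical} if it lies in one column, and \emph{horizontal} otherwise. By (a), each horizontal member lies in one even row. Let $U_0$ be the set of vertices $w$ for which row $2w$ contains a horizontal member. All other rows, including every odd row, are covered by vertical members. We count these by column.
\begin{enumerate}
\item A wall contains at least two, because its first and last entries are $-5$ and $5$.
\item The column of $uv$ contains at least three. Indeed, a segment through two of the odd rows $1$, $2u+1$, $2N+1$ contains two nonzero entries, so by (c) it is not flat.
\item If $u,v\notin U_0$, the column of $uv$ contains at least four, one for each nonzero entry, again by (c).
\end{enumerate}
Hence $|\mathcal{S}|\geq|U_0|+5m+q$, where $q$ is the number of edges with no endpoint in $U_0$. Adding one endpoint of each such edge to $U_0$ gives a vertex cover $U$ with $|U|\leq|U_0|+q\leq|\mathcal{S}|-5m$.
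\end{proof}

\section{Box Compression is NP-Hard}\label{sec:np}
Fix $k\geq2$ and $D\geq1$. Identify the cells of $A$ with the grid $[2N+1]\times[2m]\times[1]^{k-2}$, so that boxes are rectangles of $A$. Enumerate the cells as $i=1,\dots,n$ and set
\begin{equation}\label{eq:instance}
X_i=\left(\frac19\Big(A_i+\frac{i}{4n}\Big),\,0,\dots,0\right)\in[-1,1]^D,\qquad f(x)=x_1,\qquad\varepsilon=\frac14.
\end{equation}
The term $i/(4n)$ makes the vectors distinct. Each has $O(\log n)$ bits, and the instance is computable from $G$ in polynomial time.

Let $h_0$ be the value of $h$ for the header $(17/72,\,1/4,\,x_1)$. This is a constant, whereas $b$ tends to infinity with $n$. By first adding a fixed number of isolated vertices to $G$, we may assume that $h_0\leq b/2$. These vertices change neither $m$ nor $\tau$, and can be deleted from any vertex cover.

\begin{lemma}\label{lem:bits}
The instance \eqref{eq:instance} has the following properties.
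\begin{enumerate}
\item[(a)] Some codeword has $5m+\tau$ boxes and length at most $b\,(5m+\tau+\frac12)$.
\item[(b)] From any codeword $\mathcal{C}$ with box cover $\mathcal{S}$ one can compute in polynomial time a vertex cover $U$ with $5m+|U|\leq|\mathcal{S}|\leq\size(\mathcal{C})/b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a cover by $5m+\tau$ flat rectangles from Lemma~\ref{lem:cover}. On each of them the energies differ by at most $(4+\frac14)/9=17/36$. As in \cite{Zha25}, let the summary be the average of the largest and smallest energy. Then \eqref{eq:error} holds with $\varepsilon^*=17/72<\varepsilon$, and decoding a voxel of $R$ as $(\hat f(R),0,\dots,0)$ meets the error bound. The length is $b(5m+\tau)+h_0$.

(b) A rectangle that is not flat contains two energies differing by at least $(5-\frac14)/9=19/36>2\varepsilon$, so no summary of it satisfies \eqref{eq:error}. Thus every member of $\mathcal{S}$ is flat. Now apply Lemma~\ref{lem:cover} and \eqref{eq:size}.
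\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Map an instance $(G,K')$ of the decision version of $3$\textsc{VC} to the instance \eqref{eq:instance} with $K=b\,(5m+K'+\frac12)$.

$(\Rightarrow)$: If $\tau\leq K'$, Lemma~\ref{lem:bits}(a) gives a codeword of length at most $K$.

$(\Leftarrow)$: A codeword of length at most $K$ gives, by Lemma~\ref{lem:bits}(b), a vertex cover with $|U|\leq K'+\frac12$. Since $K'$ is an integer, $\tau\leq K'$.
\end{proof}

\section{Box Compression is APX-Hard}\label{sec:apx}
A vertex meets at most three edges, so $m\leq3\tau$. The extra $5m$ boxes therefore cost only a constant factor in the relative error.

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Our PTAS reduction from $3$\textsc{VC} has these three parts:
\begin{enumerate}
\item A graph $G$ is mapped to the instance \eqref{eq:instance}.
\item The error function is $\alpha=\alpha(\delta)=\delta/33$.
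\item A codeword is mapped back to the vertex cover $U$ of Lemma~\ref{lem:bits}(b).
\end{enumerate}
Let $d=|U|-\tau$. For a codeword within a factor $1+\alpha$ of optimal, we must show that $d\leq\delta\tau$. We may assume $d\geq1$.

\textbf{Codeword Length:} Lemma~\ref{lem:bits} gives $5m+\tau+d\leq(1+\alpha)(5m+\tau+\frac12)$. Therefore
\[
d\;\leq\;2d-1\;\leq\;\alpha\,(10m+2\tau+1)\;\leq\;33\alpha\tau\;=\;\delta\tau.
\]

\textbf{Number of Boxes:} Lemma~\ref{lem:bits} gives $5m+\tau+d\leq(1+\alpha)(5m+\tau)$, so $d\leq16\alpha\tau\leq\delta\tau$.

Since $3$\textsc{VC} is APX-Hard, so are both versions of the problem.
\end{proof}

\end{document}
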